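# The Lasso Path Runs Backward Under Bounded Linearly Dependent Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** For designs $X=AZB$ and a fixed penalty, Mesforush and Parhi showed that the lasso tracks a deterministic lasso that ignores the law of the entries of $Z$. That estimator approaches the true signal as the penalty decreases. We ask whether the lasso itself does so throughout the range $\log d=o(n)$. For Gaussian entries it does. For bounded entries it turns around at an explicit critical penalty. Its squared error then has a positive limit, which we compute and which depends on the entry law only through the length of its range. Below a second critical penalty, no true variable is selected. We allow arbitrary well-conditioned row mixing and block column mixing. For symmetric entries and unmixed columns we also identify the solution: between the two penalties it retraces the deterministic lasso path in reverse.

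## 1 Introduction

Sparse regression seeks a vector $\beta^\star\in\mathbb R^d$, with support $S$ of size $k$, from the data
$$y=X\beta^\star+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2I_n),\tag{1.1}$$
where $\xi$ is independent of $X$. The standard estimator is the lasso,
$$\hat\beta\in\arg\min_{\beta\in\mathbb R^d}\Big\{\frac1{2n}\|y-X\beta\|_2^2+\lambda\|\beta\|_1\Big\}.\tag{1.2}$$

Mesforush and Parhi [1] study $X=AZB$, where the latent matrix $Z$ has i.i.d. entries and $A,B$ mix its rows and columns. They take $d\asymp n$, fix $\lambda$, and impose an eigenvalue condition and a dual-feasibility condition. They prove that $\hat\beta$ is then supported on $S$ with high probability and approaches
$$\hat\beta^{\rm det}(\lambda)=\arg\min_{\beta\in\mathbb R^k}\Big\{\frac{\tau_n}2\|B_S(\beta^\star_S-\beta)\|_2^2+\lambda\|\beta\|_1\Big\},\qquad \tau_n=\frac1n\operatorname{tr}(A^\top A).\tag{1.3}$$

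The latent law does not appear in (1.3). As $\lambda$ decreases, $\hat\beta^{\rm det}(\lambda)$ leaves zero at a nontriviality threshold and travels to $\beta^\star_S$. The proof in [1] uses the dimension only through $\log d=o(n)$, which suggests the following question.

> *When $\log d=o(n)$ and the penalty is lowered toward zero, does the lasso stay near $\beta^\star$ for every latent law? If not, where does it go?*

### 1.1 Contributions and Outline

The answer is simplest when $A$ and $B$ are identities. Let the latent law be bounded, with range of length $R$, and write
$$\lambda=\exp\Big(-u\,\frac{R^2n}{16\log(d/n)}\Big).\tag{1.4}$$
Under the assumptions of Section 2, with $\alpha=\|\beta^\star\|_2$, there are three phases.

- If $u\le1$, the squared error (SE) tends to zero.
- If $1<u\le1+\alpha^2/\sigma^2$, the SE tends to $\sigma^2(u-1)$. For symmetric laws, $\hat\beta$ approaches (1.3) at an effective penalty that *increases* as $\lambda$ decreases.
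- If $u>1+\alpha^2/\sigma^2$, then $\hat\beta_S=0$ exactly, with high probability.

With Gaussian entries the SE tends to zero in all three phases. The last two phases require $\log d\gtrsim n/\log n$, so they do not conflict with [1].

The mechanism is as follows. At a small penalty, the inactive columns must fit most of the noise. Fitting its energy requires one $\ell^1$ budget. Bounded columns require a second budget to reach its largest entries. Once the second exceeds the first, the surplus can absorb signal at no first-order cost. It does so because, on the extreme rows, the best inactive columns reach the edge of their range while the true columns fall slightly short. This margin tends to zero, and the main work is to show that it dominates every error term.

Section 2 states the results, and Section 3 evaluates them on examples. Sections 4 and 5 give the proofs, with the lemmas proved in the appendices.

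### 1.2 Related work

**Universality.** Lasso universality in proportional dimension is known for independent entries [2] and for block dependence [3]. The model $AZB$ was studied for ridge regression in [4]. The argument of [1] adapts Wainwright's primal-dual witness [5] to exclude the inactive coordinates. In our third phase, the same kind of certificate excludes the true ones.

**Small Penalties.** For Gaussian features, even the minimum $\ell^1$-norm interpolator is consistent [6, 7, 8]. The simulations in [7] show the same behavior for Rademacher features. The closest negative result is due to Barzilai and Shamir [9]. With scaled Rademacher features, a suitably chosen sub-Gaussian noise, and zero signal, they show that the interpolator's risk can diverge with constant probability. We keep the Gaussian noise of (1.1) and determine the sharp thresholds, the limiting error between them, and the limiting solution. That irrelevant features can induce a penalty is familiar for ridge regression [10].

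**Random Polytopes.** The convex hull of bounded random columns contains, up to constants, the intersection of a cube and a ball [11, 12]. This underlies the clipped norms of noise-blind compressed sensing [13]. Lemma 2 is a version with sharp constants. It combines the tilting argument of Dyer, Füredi and McDiarmid [14] with a Vapnik–Chervonenkis bound, in the spirit of [12].

### 1.3 Notation

For $v,w\in\mathbb R^n$, put $\langle v,w\rangle_n=v^\top w/n$ and $\|v\|_n^2=\langle v,v\rangle_n$. Subscripts select coordinates of vectors and columns of matrices, and $b_j$ is column $j$ of $B$. Clipping at level $a$ means projecting each coordinate onto $[-a,a]$. Constants $c,C>0$ do not depend on $n$ and may change between lines. We write w.h.p. for "with probability tending to one". Statements about $\hat\beta$ hold uniformly over all minimizers of (1.2).

## 2 Main Results

Throughout, set
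$$\ell=\log(d/n),\qquad \rho=\sqrt{2\ell/n}.$$

**Assumption 1.** We have $\ell\to\infty$ and $k\ell=o(n)$. The numbers $\sigma>0$ and $\alpha=\|B\beta^\star\|_2>0$ are fixed. For some fixed $\delta_0>0$, the penalty satisfies $n^{-1+\delta_0}\le\lambda\le C\rho$.

**Assumption 2.** The entries of $Z\in\mathbb R^{n\times d}$ are i.i.d. from a fixed sub-Gaussian law with mean zero and variance one. The matrix $A\in\mathbb R^{n\times n}$ is deterministic, with singular values in $[c,C]$. The matrix $B$ equals $I_{d/q}\otimes B_0$, where $B_0$ is a fixed invertible $q\times q$ matrix with columns of unit length.

The next condition is used only beyond the first threshold. It holds for the Rademacher, uniform and centered Bernoulli laws simulated in [1].

**Assumption 3.** The latent law is bounded. For some $p>0$ and all small $s>0$, it puts mass at least $\exp(-s^{-p})$ within distance $s$ of each of the two extreme points of its support.

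### 2.1 The Predicted Error

Let $R\le\infty$ be the length of the smallest interval containing the support of the latent law. Define
$$L=\frac R2\max_j\|b_j\|_1,\qquad s_i^2=\sigma^2\big[(A^\top A)^{-1}\big]_{ii},\qquad \bar s^2=\frac1n\sum_{i=1}^ns_i^2.$$
Define $T>0$ and $\mathcal E_n$ by
$$\frac1n\sum_{i=1}^n\exp\Big(-\frac{T^2}{2s_i^2}\Big)=\lambda,\qquad\qquad \mathcal E_n=\frac{\rho^2T^2}{L^2}-\bar s^2.\tag{2.1}$$
Roughly a fraction $\lambda$ of the entries of $A^{-1}\xi$ exceed $T$. Since $T^2\asymp\log(1/\lambda)$, we have $T\to\infty$ and $T=O(\sqrt{\log n})$.

Let $U$ be the union of the blocks of $B$ that meet $S$, and let $N$ be its complement.

### 2.2 Universality and Its Reversal

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, together with one of the following:*

*(a) the latent law is Gaussian;*

*(b) it is unbounded and $\rho T=O(1)$;*

*(c) it is bounded and $\limsup\mathcal E_n\le0$.*

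*Then $\|\hat\beta-\beta^\star\|_2\xrightarrow{\mathbb P}0$.*

The main result shows that condition (c) is sharp and describes what lies beyond it.

**Theorem 2.** *Suppose Assumptions 1–3 hold and $\mathcal E_n\to\mathcal E\in(0,\infty]$.*

*(i) If $\mathcal E\le\alpha^2$, then $\|B(\hat\beta-\beta^\star)\|_2^2\xrightarrow{\mathbb P}\mathcal E$ and $\|\hat\beta_N\|_2\xrightarrow{\mathbb P}0$.*

*(ii) If $\mathcal E>\alpha^2$, then w.h.p. $\hat\beta_U=0$. In particular, no true variable is selected.*

When $B_0$ is orthogonal, the first quantity in (i) is the SE.

**Theorem 3.** *In the setting of Theorem 2(i), suppose that $B=I_d$ and the latent law is symmetric. Let $\theta_n\in(0,\|\beta^\star\|_\infty]$ solve $\sum_{j\in S}\min(|\beta_j^\star|,\theta_n)^2=\mathcal E$. Then*
$$\big\|\hat\beta_S-\hat\beta^{\rm det}(\tau_n\theta_n)\big\|_2\xrightarrow{\mathbb P}0 .$$

Lowering $\lambda$ raises $\mathcal E$ and hence $\theta_n$. At $\mathcal E=\alpha^2$ the effective penalty is $\tau_n\|\beta^\star\|_\infty$, which is exactly the nontriviality threshold of [1].

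## 3 Instantiations of the Results

In this section $\lambda$ is given by (1.4), with $u>0$ fixed. For example, Assumption 1 holds when $\log d\sim n/\sqrt{\log n}$ and $k=o(\sqrt{\log n})$.

### 3.1 Unmixed Designs

If $A$ and $B$ are identities, then $T^2=2\sigma^2\log(1/\lambda)$ and $\mathcal E=\sigma^2(u-1)$. The constant $R^2/16$ equals $1/4$ for Rademacher entries, $3/4$ for uniform entries, and $25/64$ for standardized Bernoulli$(0.2)$ entries.

Gauss–Hermite quadrature laws have finite support and match any prescribed number of Gaussian moments. Hence no finite amount of moment matching prevents the reversal.

### 3.2 Row Mixing

Take $B=I_d$, and let the diagonal matrix $D^2$ have entries $2,4,6$ in equal proportions. This is a spectrum used in [1]. Both choices of $A$ below have $\bar s^2=11\sigma^2/36$.

- If $A=QD$ with $Q$ orthogonal, then $T^2\sim\sigma^2\log(1/\lambda)$. Thus $\mathcal E=\sigma^2(u/2-11/36)$, and the reversal starts at $u=11/18$.
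- If $A=QDQ^\top$ with $Q$ an independent Haar matrix, concentration on the sphere gives $\max_i|s_i^2-\bar s^2|\to0$ in probability. Conditioning on $Q$ gives $\mathcal E=\frac{11}{36}\sigma^2(u-1)$, and the reversal starts at $u=1$.

So the limit depends on the singular vectors of $A$, whereas (1.3) depends only on $\tau_n$.

### 3.3 Column Mixing

A normalized Hadamard block $B_0$ multiplies $L$ by $\sqrt q$. This replaces $u$ by $u/q$ and delays the reversal.

Dense Gaussian mixing removes it. Let $B$ have i.i.d. $\mathcal N(0,1/d)$ entries, and fix $\|\beta^\star\|_2$. Given $Z$, the matrix $ZB$ has the law of $(ZZ^\top/d)^{1/2}G$ with $G$ standard Gaussian. Since $\|ZZ^\top/d-I_n\|_{\rm op}\to0$ in probability, Theorem 1(a) applies conditionally, for every sub-Gaussian latent law.

## 4 Proof of Theorem 1

Put $W=ZB$, $H=A^\top A$ and $\zeta=A^{-1}\xi\sim\mathcal N(0,\sigma^2H^{-1})$. In terms of $h=\beta-\beta^\star$, the objective (1.2) is
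$$\tfrac12\|A(\zeta-Wh)\|_n^2+\lambda\|\beta^\star+h\|_1.\tag{4.1}$$
Note that $\rho\|\beta^\star\|_1\le C\rho\sqrt k\to0$.

### 4.1 Auxiliary Lemmas

The first lemma describes the extremes of the noise.

**Lemma 1.** *We have $\|\zeta\|_n^2=\bar s^2+o_{\mathbb P}(1)$, and $\|\zeta\|_4^4\le Cn$ w.h.p. For each $\delta\in(0,1)$ there is $c>0$ such that, w.h.p. and for both signs,*
$$\sum_i\big(|\zeta_i|-(1+\delta)T\big)_+^2\le n\lambda e^{-cT^2},\qquad \#\{i:\pm\zeta_i\ge(1-\delta)T\}\ge n\lambda e^{cT^2},$$
*and $\#\{i:|\zeta_i|\ge\delta T\}\le ne^{-cT^2}$.*

The second lemma shows what the inactive columns can fit. Call the law of $W_{1j}$ or $-W_{1j}$ a *type*. There are at most $2q$ types, each with mean zero and variance one. The support of a type $\nu$ has extreme values $a_\nu^-<0<a_\nu^+$, possibly infinite. Their difference is $R\|b_j\|_1\le2L$, with equality for some type.

**Lemma 2.** *(a) Let $\nu$ be a type and $K\subset(a_\nu^-,a_\nu^+)$ a compact interval. There is $C$ such that, for all $m$, $x\in K^m$ and $v\in\mathbb R^m$,*
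$$\nu^{\otimes m}\{z:v^\top z\ge v^\top x\}\ge\exp\big(-\tfrac12\|x\|_2^2-C\|x\|_3^3-C\|x\|_2-C\big).$$

*(b) W.h.p., for every type $\nu$, every closed halfspace of $\nu^{\otimes n}$-measure above $\ell^2e^{-\ell}$ contains $W_j$ or $-W_j$ for some $j\in N$.*

*(c) Fix $C_0,\delta>0$ and $0<L'<L$. W.h.p., every $w$ with $\|w\|_4^4\le C_0n$ equals $W_N\gamma$ for some $\gamma$ with*
$$\|\gamma\|_1\le\max\big\{(\|w\|_n+\delta)/\rho,\ \|w\|_\infty/L'\big\}.$$
*For Gaussian entries, the second term of the maximum can be omitted.*

The third lemma shows that the budget $\|w\|_n/\rho$ is necessary, and that any representation nearly attaining it is diffuse.

**Lemma 3.** *Given $C_0$, there is $C_1$ with the following property. For each $\epsilon>0$ there are $\delta,c>0$ such that, for large $n$ and each deterministic $w$ with $\|w\|_4^4\le C_0n$, the following holds with probability at least $1-e^{-c\ell}$. For all $h$ with $\rho\|h\|_1\le C_0$ and $\|Wh\|_n\le C_0$:*

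*(a) $\|h\|_2\le C_1$ and $\langle w,Wh\rangle_n\le\rho\|h\|_1\|w\|_n+\epsilon$;*

*(b) if $\|Wh-w\|_n\le\delta$ and $\rho\|h\|_1\le\|w\|_n+\delta$, then $\|h\|_2\le\epsilon$.*

Appendices A–C contain the three proofs.

### 4.2 Proof of Theorem 1

Let $\hat h=\hat\beta-\beta^\star$. Passing to subsequences, assume $\lambda/\rho\to\mu\in[0,\infty)$.

**Case $\mu=0$.** Fix a small $\delta>0$ and clip $\zeta$ at $(1+\delta)T$. Apply Lemma 2(c) to the clipped vector, taking $L'$ large under (b) and $L'=L/(1+\delta)$ under (c). In each of the three cases, the clipped vector equals $Wh$ with $\rho\|h\|_1\le\bar s+C\delta$.

Compare (4.1) at $\hat h$ and at $h$. By Lemma 1,
$$\frac{\rho}{2\lambda}\|A(\zeta-W\hat h)\|_n^2+\rho\|\hat h\|_1\le\bar s+C\delta+o_{\mathbb P}(1).$$
Since $\delta$ is arbitrary, $\|\zeta-W\hat h\|_n=o_{\mathbb P}(1)$ and $\rho\|\hat h\|_1\le\|\zeta\|_n+o_{\mathbb P}(1)$. Lemma 3(b), applied conditionally with $w=\zeta$, gives the claim.

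**Case $\mu>0$.** If $\mathbb E\|H\zeta\|_n^2\le\mu^2$, set $w=0$ and $v=H\zeta$. Otherwise set $w=(H+\omega I)^{-1}H\zeta$ and $v=\omega w$, choosing the deterministic number $\omega>0$ so that $\mathbb E\|v\|_n^2=\mu^2$.

In both cases $v=H(\zeta-w)$, and $v,w$ are Gaussian with bounded covariances. As in Lemma 1, $\|v\|_4^4+\|w\|_4^4\le Cn$ w.h.p., and
$$\|v\|_n\le\mu+o_{\mathbb P}(1),\qquad\langle v,w\rangle_n=\mu\|w\|_n+o_{\mathbb P}(1).$$

Apply Lemma 2(c) to $w$ clipped at an arbitrarily large constant. It follows that the minimum of (4.1) is at most $\frac12\|A(\zeta-w)\|_n^2+\mu\|w\|_n+o_{\mathbb P}(1)$. In particular $\rho\|\hat h\|_1$ and $\|W\hat h\|_n$ are bounded w.h.p. Expanding the square around $w$ gives
$$\tfrac12\|A(w-W\hat h)\|_n^2+\mu\rho\|\hat h\|_1-\langle v,W\hat h\rangle_n\le o_{\mathbb P}(1).$$
Lemma 3(a), applied to $v$, now yields $\|w-W\hat h\|_n=o_{\mathbb P}(1)$. The same display then gives $\rho\|\hat h\|_1\le\|w\|_n+o_{\mathbb P}(1)$. Lemma 3(b) finishes the proof. ∎

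## 5 Proofs of Theorems 2 and 3

The hypotheses of Theorem 2 are in force in this section and in Appendices D and E. They give $\rho T\ge c$. Therefore
$$\ell\ge cn/T^2,\qquad |U|\le qk=o(T^2)=o(\log n).$$

For $r\in\mathbb R^U$, let $y_r=\zeta+Z_Ur$. Uniformly on any fixed ball of vectors $r$, w.h.p.,
$$\|Z_Ur\|_\infty=o(T),\qquad\|Z_Ur\|_4^4\le Cn,\qquad\|y_r\|_n^2=\bar s^2+\|r\|_2^2+o(1).\tag{5.1}$$
The first bound is deterministic. For the others, Hoeffding's inequality shows that w.h.p. all empirical moments of order at most four of the rows of $Z_U$ are within $n^{-1/3}$ of their means. Also $\mathbb E\|Z_U^\top\zeta/n\|_2^2=O(|U|/n)$. The same moment bounds give $\|y_r-y_{r'}\|_n\le2\|r-r'\|_2$.

We minimize first over the coordinates in $N$. Define
$$\Psi(r)=\min_{\gamma\in\mathbb R^N}\Big\{\tfrac12\|A(y_r-W_N\gamma)\|_n^2+\lambda\|\gamma\|_1\Big\}.$$
For a minimizer $\gamma$, put $t(r)=\|\gamma\|_1$, $f(r)=y_r-W_N\gamma$ and $v(r)=Hf(r)$. By lasso duality, $Af(r)$ is the Euclidean projection of $Ay_r$ onto $\{z:\|W_N^\top A^\top z\|_\infty\le n\lambda\}$. Thus $t,f,v$ do not depend on the choice of $\gamma$, and $\Psi$ is convex with $\nabla\Psi(r)=Z_U^\top v(r)/n$.

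The vector $\hat\beta_U$ minimizes
$$\Phi(\beta)=\Psi(r(\beta))+\lambda\|\beta\|_1,\qquad r(\beta)=B_{U,U}(\beta_U^\star-\beta).$$
The first term of $\Phi$ has gradient $-W_U^\top v/n$.

### 5.1 Auxiliary Lemmas

The next lemma identifies the two budgets described in the introduction.

**Lemma 4.** *Uniformly on any fixed ball of vectors $r$,*
$$T/L-o_{\mathbb P}(T)\le t(r)\le\Psi(r)/\lambda\le\max\{\|y_r\|_n/\rho,\ T/L\}+o_{\mathbb P}(T).$$
*In particular, w.h.p. $\Psi(r)\le C\lambda T$ and $\|f(r)\|_2^2+\|v(r)\|_2^2\le Cn\lambda T$ on that ball.*

The key step is that the true columns are strictly dual feasible whenever the second budget is the larger one.

**Lemma 5.** *Fix $C_0>0$ with $C_0^2<\mathcal E$. There is $C$ such that, w.h.p.,*
$$\|W_U^\top v(r)\|_\infty\le n\lambda\,(1-e^{-CT})\qquad\text{whenever }\|r\|_2\le C_0.$$

See Appendices D and E for the proofs.

### 5.2 Proof of Theorem 2

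**Part (ii).** Since $\|r(0)\|_2^2=\alpha^2<\mathcal E$, Lemma 5 applies at $\beta=0$. Convexity gives $\Phi(\beta)\ge\Phi(0)+\lambda e^{-CT}\|\beta\|_1$ for all $\beta$. Hence zero is the only minimizer of $\Phi$.

**Part (i).** Here $\rho T\asymp1$. By Lemma 4, the optimal value is at most $\Phi(\beta_U^\star)\le(1+o_{\mathbb P}(1))\lambda T/L$. With $\hat r=r(\hat\beta_U)$, this implies
$$\rho\|\hat\beta\|_1\le\sqrt{\bar s^2+\mathcal E}+o_{\mathbb P}(1),\qquad\|W_N\hat\beta_N-y_{\hat r}\|_n=o_{\mathbb P}(1).\tag{5.2}$$
Lemma 3(a), applied to $h=\hat\beta-\beta^\star$, places $\hat r$ in a fixed ball w.h.p.

Take a net of that ball with a small fixed mesh. It has $e^{O(k)}=e^{o(\ell)}$ points. Condition on $(\zeta,Z_U)$ and apply Lemma 3 to vectors supported on $N$, simultaneously for all $w=y_r$ with $r$ in the net. As the mesh is arbitrary, part (a) and (5.2) give $\|y_{\hat r}\|_n\le\rho\|\hat\beta_N\|_1+o_{\mathbb P}(1)$. By (5.1) and (5.2),
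$$\|\hat r\|_2^2\le\mathcal E+o_{\mathbb P}(1).$$

For the reverse inequality, fix a small $\epsilon>0$. We claim that w.h.p.
$$\|r(\beta)\|_2\le\sqrt{\mathcal E}-2\epsilon\quad\Longrightarrow\quad\Phi(\beta)\ge\min\Phi+\epsilon\lambda e^{-CT}.\tag{5.3}$$
Such a $\beta$ has $\|B_{U,U}\beta\|_2\ge\alpha-\|r(\beta)\|_2\ge2\epsilon$. Put $s=\epsilon/\|B_{U,U}\beta\|_2\le1/2$. On the segment from $\beta$ to $(1-s)\beta$ we have $\|r\|_2\le\sqrt{\mathcal E}-\epsilon$. By Lemma 5, $\Phi$ drops along this segment by at least $\lambda e^{-CT}s\|\beta\|_1$. Since $B$ has unit columns, $s\|\beta\|_1\ge\epsilon$. This proves (5.3).

It follows that $\|\hat r\|_2^2\to\mathcal E$ in probability. Then (5.1) and (5.2) give $\rho\|\hat\beta_N\|_1\le\|y_{\hat r}\|_n+o_{\mathbb P}(1)$. Lemma 3(b), used on a net as above, yields $\|\hat\beta_N\|_2\to0$. Finally,
$$\|B(\hat\beta-\beta^\star)\|_2^2=\|\hat r\|_2^2+\|B_N\hat\beta_N\|_2^2\xrightarrow{\mathbb P}\mathcal E.\qquad∎$$

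### 5.3 Proof of Theorem 3

Now $U=S$ and $r(\beta)=\beta_S^\star-\beta$. Let $\bar\Psi(r)=\mathbb E[\Psi(r)\mid Z_N]$. This function is convex. Because the latent law is symmetric, it is invariant under signed permutations of $r$.

**Step 1: $\Psi$ is close to $\bar\Psi$.** Condition on $Z_N$ and fix $r$ in a fixed ball. As a function of $y_r$, $\sqrt\Psi$ is an infimum of $Cn^{-1/2}$-Lipschitz functions. By Gaussian concentration, $\sqrt\Psi-(\mathbb E_\zeta\Psi)^{1/2}$ is sub-Gaussian at scale $Cn^{-1/2}$.

As a function of $Z_S$, $(\mathbb E_\zeta\Psi)^{1/2}$ is $Cn^{-1/2}$-Lipschitz and has convex sublevel sets. Talagrand's inequality [15] for independent bounded coordinates states that $\mathbb P(\mathcal A)\,\mathbb P(\operatorname{dist}(\cdot,\mathcal A)\ge s)\le e^{-cs^2}$ for convex $\mathcal A$. Hence $(\mathbb E_\zeta\Psi)^{1/2}-\bar\Psi^{1/2}$ is also sub-Gaussian at scale $Cn^{-1/2}$.

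Both $\sqrt\Psi$ and $\sqrt{\bar\Psi}$ are $C\sqrt k$-Lipschitz in $r$. A union bound over an $n^{-3}$-net, which has $e^{O(\log^2n)}$ points, gives $|\sqrt\Psi-\sqrt{\bar\Psi}|\le n^{-1/2}\log^2n$ on the ball w.h.p. Since $\Psi\le C\lambda T$ and $n\lambda\ge n^{\delta_0}$, w.h.p.
$$|\Psi-\bar\Psi|\le\lambda n^{-\delta_0/3}\quad\text{on the ball}.\tag{5.4}$$

**Step 2: soft thresholding is nearly optimal.** Let $\beta^\circ$ be the Euclidean projection of $\beta_S^\star$ onto the $\ell^1$ ball of radius $\|\hat\beta_S\|_1$. It is the soft thresholding of $\beta_S^\star$ at some level $\theta\ge0$. Thus $r^\circ=r(\beta^\circ)$ is $\beta_S^\star$ clipped at $\theta$, and $\|r^\circ\|_2\le\|\hat r\|_2$.

Let $\Sigma_m(x)$ be the sum of the $m$ largest absolute entries of $x$. We show that $\Sigma_m(r^\circ)\le\Sigma_m(\hat r)$ for all $m$. This is trivial if $\theta=0$, so assume $\theta>0$. Then $\|\beta^\circ\|_1=\|\hat\beta_S\|_1$. Order the coordinates by decreasing $|\beta_j^\star|$, and let $m_0$ be the number of nonzero entries of $\beta^\circ$. For $m\ge m_0$,
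$$\Sigma_m(r^\circ)=\sum_{j\le m}|\beta_j^\star|-\|\hat\beta_S\|_1\le\sum_{j\le m}|\hat r_j|\le\Sigma_m(\hat r).$$
For $m<m_0$,
$$\Sigma_m(r^\circ)=\frac m{m_0}\Sigma_{m_0}(r^\circ)\le\frac m{m_0}\Sigma_{m_0}(\hat r)\le\Sigma_m(\hat r).$$

These inequalities imply that $r^\circ$ is a convex combination of signed permutations of $\hat r$ [16]. So $\bar\Psi(r^\circ)\le\bar\Psi(\hat r)$, and (5.4) gives $\Phi(\beta^\circ)\le\min\Phi+2\lambda n^{-\delta_0/3}$.

**Step 3: conclusion.** We have $n^{-\delta_0/3}=o(e^{-CT})$ for every $C$. Hence (5.3) forces $\|r^\circ\|_2^2\ge\mathcal E-o_{\mathbb P}(1)$. The projection inequality and Theorem 2 give
$$\|\hat\beta_S-\beta^\circ\|_2^2\le\|\hat r\|_2^2-\|r^\circ\|_2^2=o_{\mathbb P}(1).$$
Finally, $r'=\beta_S^\star-\hat\beta^{\rm det}(\tau_n\theta_n)$ is $\beta_S^\star$ clipped at $\theta_n$. Two clippings of one vector have matching signs and ordered absolute values. Therefore
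$$\|r^\circ-r'\|_2^2\le\big|\|r^\circ\|_2^2-\|r'\|_2^2\big|=o_{\mathbb P}(1).\qquad∎$$

## 6 Conclusion

For bounded latent entries, lasso universality can fail while $\log d=o(n)$. Formula (2.1) locates the failure and gives the error until the last true variable is dropped. For symmetric entries and unmixed columns, the estimator follows the deterministic path of [1] back to zero.

We have not determined the size of the false positives when $\mathcal E>\alpha^2$, or the limiting vector outside the setting of Theorem 3. General deterministic $B$ and penalties $\lambda\le n^{-1+o(1)}$ are also not covered.

## A Proof of Lemma 1

The covariance of $\zeta$ is bounded. By the Gaussian Poincaré inequality, every 1-Lipschitz function of $\zeta$ has bounded variance. Applying this to $\|\zeta\|_2$ and $\|\zeta\|_4$ gives the first sentence of the lemma.

The two upper bounds follow from Markov's inequality, because
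$$\mathbb E\sum_i(|\zeta_i|-(1+\delta)T)_+^2\le C\sum_ie^{-(1+\delta)^2T^2/2s_i^2}\le Cn\lambda e^{-cT^2}$$
and $\mathbb P(|\zeta_i|\ge\delta T)\le2e^{-cT^2}$.

For the lower bound, let $g(\zeta)$ be the Euclidean norm of the vector with entries $\min\{1,(\pm\zeta_i-(1-\delta)T)_+\}$. The count in question is at least $g^2$. For large $n$,
$$\mathbb Eg^2\ge\sum_i\mathbb P\big(\zeta_i\ge(1-\delta)T+1\big)\ge\sum_ie^{-(1-\delta/2)^2T^2/2s_i^2}\ge n\lambda e^{cT^2}\to\infty.$$
Since $g$ is 1-Lipschitz, $g^2/\mathbb Eg^2\to1$ in probability. ∎

## B Proof of Lemma 2

**(a)** We may assume $0\in K$. Let $\Lambda$ be the log moment generating function of $\nu$, and choose $\vartheta_i$ with $\Lambda'(\vartheta_i)=x_i$. Uniformly on $K$,
$$|\vartheta_i|\le C|x_i|,\qquad\vartheta_ix_i-\Lambda(\vartheta_i)\le x_i^2/2+C|x_i|^3.$$

Let $Q$ be the exponential tilt of $\nu^{\otimes m}$ by $\vartheta$. Under $Q$, the variables $z_i-x_i$ are independent and centered, with variances bounded below and fourth moments bounded above. So $V=v^\top(z-x)$ satisfies $\mathbb EV^4\le C(\mathbb EV^2)^2$. Hölder's inequality gives $\mathbb EV_+=\frac12\mathbb E|V|\ge c(\mathbb EV^2)^{1/2}$, and therefore $Q(V\ge0)\ge c$.

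By Chebyshev's inequality, the event $\{V\ge0,\ \vartheta^\top(z-x)\le C\|x\|_2\}$ has $Q$-probability at least $c/2$ when $C$ is large. On this event,
$$\frac{d\nu^{\otimes m}}{dQ}=\exp\Big(-\vartheta^\top z+\sum_i\Lambda(\vartheta_i)\Big)\ge\exp\big(-\tfrac12\|x\|_2^2-C\|x\|_3^3-C\|x\|_2\big).$$

**(b)** Each type supplies $D\ge d/q-k$ independent signed columns with indices in $N$. Halfspaces in $\mathbb R^n$ have VC dimension $n+1$. By [17], if $\varepsilon D\ge8$, the sample misses some halfspace of measure above $\varepsilon$ with probability at most $2(2eD/(n+1))^{n+1}2^{-\varepsilon D/2}$. For $\varepsilon=\ell^2e^{-\ell}$, this is at most $\exp(Cn\ell-cn\ell^2)\to0$.

**(c)** Let $t$ be the stated maximum and $x=w/t$. Then
$$\|x\|_\infty\le L',\qquad\tfrac12\|x\|_2^2\le(1-c)\ell,\qquad\|x\|_3^3\le Cn\rho^3=o(\ell).$$
Choose a widest type $\nu$. Choose a compact interval $K\subset(a_\nu^-,a_\nu^+)$ of length at least $2L'$, with zero in its interior, and call its midpoint $a$. Put $x_i^\pm=\pm x_i$ if both $x_i$ and $-x_i$ lie in $K$. Otherwise put $x_i^\pm=a\pm x_i$.

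Then $x^\pm\in K^n$ and $x=(x^+-x^-)/2$. Only $O(\|x\|_3^3)$ coordinates were shifted. So $x^\pm$ satisfy the last two displayed bounds, with a smaller $c$. By (a) and (b), every closed halfspace containing $x^+$ or $x^-$ contains a signed column from $N$. By separation, $x^\pm$ lie in $\operatorname{conv}\{\pm W_j:j\in N\}$, and hence so does $x$.

For Gaussian entries, a halfspace containing $x$ has measure at least $\mathbb P(\mathcal N(0,1)\ge\|x\|_2)$. No bound on $\|x\|_\infty$ is then needed. ∎

## C Proof of Lemma 3

Fix a small $\eta>0$. In this proof the constants $C$ do not depend on $\eta$, while the $o(1)$ and $O(\cdot)$ terms may.

There is a vector $v$, with $\|v\|_\infty$ bounded in terms of $\eta$ and $C_0$, such that
$$\|v\|_n=1,\qquad\big\|w-\|w\|_nv\big\|_n\le\eta^2.$$
If $\|w\|_n\le\eta^2/2$, take the all-ones vector. Otherwise clip $w$ at a large constant and normalize.

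Let $\Lambda$ be the log moment generating function of the latent law, and let $P$ be the law of one $n\times q$ block $G$ of $Z$. For each of the $2q$ signed columns $b$ of $B_0$, define
$$\phi_b(G)=\langle v,Gb\rangle_n,\qquad\frac{dQ_b}{dP}=e^{n\rho\phi_b-\psi_b},\qquad\psi_b=\sum_{i,m}\Lambda(\rho v_ib_m)=(1+o(1))\ell .$$
Call a block *extreme* if $\phi_b\ge(1-\eta)\rho$ for some $b$, and *ordinary* otherwise. Write $h^0$ for the part of $h$ on ordinary blocks.

**Step 1: an upper bound on the correlation.** Let $\phi_j=\langle v,W_j\rangle_n$. Using $x_+^2\le2e^{sx}/s^2$ with $s=n\rho$,
$$\mathbb E\sum_j\big(|\phi_j|-(1+\eta^2)\rho\big)_+^2\le\frac{4d}{(n\rho)^2}e^{-\ell-2\eta^2\ell+o(\ell)}\le e^{-\eta^2\ell}.$$
By Markov and Cauchy–Schwarz, with probability at least $1-e^{-c\ell}$, all $h$ satisfy
$$\langle v,Wh\rangle_n\le(1+\eta^2)\rho\|h\|_1-\eta\rho\|h^0\|_1+o(1)\|h\|_2.\tag{C.1}$$

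**Step 2: a coupling.** Partition the set of extreme blocks into classes $\mathcal X_b$ on which $\phi_b\ge(1-\eta)\rho$. On $\mathcal X_b$ we have $dP/dQ_b\le\kappa:=e^{-\ell+5\eta\ell/2}$ for large $n$.

Take independent i.i.d. sequences of blocks from $P$ and from each $Q_b$. Generate $Z$ by first drawing the class of each block, and then filling it by rejection sampling:

- an ordinary block is the next ordinary member of the $P$-sequence;
- a block of class $b$ is the next accepted member of the $Q_b$-sequence, where the acceptance probability is $\mathbf 1_{\mathcal X_b}\kappa^{-1}dP/dQ_b$.

This produces the correct law of $Z$. The expected numbers of draws are at most $d$ from $P$ and $d\kappa$ from each $Q_b$.

Let $\tilde Z$ consist of the first $\lfloor ne^{2\ell}\rfloor$ blocks of the $P$-sequence and the first $\lfloor ne^{3\eta\ell}\rfloor$ blocks of each $Q_b$-sequence. By Markov's inequality, with probability at least $1-e^{-c\ell}$, every block of $Z$ is a block of $\tilde Z$, and the extreme ones are tilted blocks.

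The entries of $\Gamma=\tilde Z-\mathbb E\tilde Z$ are independent and centered. They have variances $1+O(\rho)$ and, for large $n$, sub-Gaussian norms at most $C$. A tilted entry has mean $\rho v_ib_m+O(\rho^2)$. Hence $(\mathbb E\tilde Z)x$ is within $O(\rho^2\|x\|_1)$ of the line $\mathbb Rv$ in the norm $\|\cdot\|_n$.

**Step 3: a lower isometry bound.** Split $x=(x^0,x^1)$ into its untilted and tilted coordinates. For a small constant $c_1$, set
$$\mathcal K=\{x:\|x\|_2\le1,\ \rho\|x^0\|_1+\sqrt\eta\,\rho\|x^1\|_1\le c_1\}.$$
Splitting a Gaussian vector at level $s$ shows that $\{\|x\|_2\le1,\|x\|_1\le a\}\subset\mathbb R^m$ has Gaussian width at most $as+\sqrt m\,e^{-s^2/4}$. Take $s=\sqrt{6\ell}$ for $x^0$ and $s=\sqrt{8\eta\ell}$ for $x^1$. This bounds the width of $\mathcal K$ by $\mathrm w(\mathcal K)\le4c_1\sqrt n$ for large $n$.

We use three standard bounds [18, Sections 8.6, 8.7 and 9.1; 19]. Let $\Gamma'$ have independent centered entries of sub-Gaussian norm at most $K$, and put $\varpi=(\mathrm w(\mathcal K)+s)/\sqrt n$. With probability at least $1-Ce^{-s^2}$, uniformly on $\mathcal K$,
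$$|\langle v,\Gamma'x\rangle_n|\le CK\varpi,\qquad\|\Gamma'x\|_n\le CK(1+\varpi),\qquad\big|\|\Gamma'x\|_n-\|x\|_2\big|\le CK^2\varpi,$$
where the last bound requires unit variances.

Write $\Gamma$ as its entrywise standardization plus a matrix with $K=O(\rho)$. Take $s=c_1\sqrt n$, with $c_1$ small depending only on the latent law. Then every unit vector $x\in\mathcal K$ has $\operatorname{dist}_n(\Gamma x,\mathbb Rv)\ge1/2$, where the distance is measured in $\|\cdot\|_n$. By homogeneity, every $x$ satisfies
$$\|x\|_2\le2\operatorname{dist}_n(\Gamma x,\mathbb Rv)+c_1^{-1}\big(\rho\|x^0\|_1+\sqrt\eta\,\rho\|x^1\|_1\big).$$
Apply this to $Bh$, placed on the corresponding blocks of $\tilde Z$. For $\rho\|h\|_1\le C_0$ we obtain
$$\|h\|_2\le C\big(\operatorname{dist}_n(Wh,\mathbb Rv)+\rho\|h^0\|_1+\sqrt\eta\big).\tag{C.2}$$

**Step 4: conclusion.** Inequality (C.2) gives $\|h\|_2\le C_1$. Then (C.1) gives the rest of (a), with error $C\eta^2$.

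For (b), take $\delta=\eta^2$. Then $\operatorname{dist}_n(Wh,\mathbb Rv)\le2\eta^2$ and $\langle v,Wh\rangle_n\ge\rho\|h\|_1-3\eta^2$. So (C.1) gives $\rho\|h^0\|_1\le C\eta$, and (C.2) gives $\|h\|_2\le C\sqrt\eta$. Choose $\eta$ small in terms of $\epsilon$. ∎

## D Proof of Lemma 4

Fix $\delta\in(0,1)$. Let $w$ be $Z_Ur$ plus $\zeta$ clipped at $(1+\delta)T$. By Lemma 1 and (5.1), w.h.p.,
$$\|y_r-w\|_n^2=o(\lambda),\qquad\|w\|_4^4\le Cn,\qquad\|w\|_\infty\le(1+\delta+o(1))T.$$
Apply Lemma 2(c) with $L'=L/(1+\delta)$. Since $1/\rho\le CT$ and $\delta$ is arbitrary, the upper bound on $\Psi$ follows. It implies $\|f\|_2^2\le Cn\lambda T$, so at most $Cn\lambda T$ rows have $|f_i|>1$.

By Lemma 1, more rows than this have $\zeta_i\ge(1-\delta)T$, and likewise for $-\zeta_i$. Thus $W_N\gamma=y_r-f$ has two entries that differ by at least $2(1-\delta-o(1))T$. On the other hand, the entries of each column of $W$ lie in an interval of length at most $2L$. So two entries of $W_N\gamma$ differ by at most $2Lt$. This proves the lower bound on $t$. ∎

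## E Proof of Lemma 5

All estimates below are uniform over $\|r\|_2\le C_0$. Put $x=W_N\gamma/t$. Since $C_0^2<\mathcal E$, Lemma 4 and (5.1) give $t=(1+o_{\mathbb P}(1))T/L$. They also give $\|x\|_n\le(1-\epsilon)\rho$ w.h.p., for a fixed $\epsilon\in(0,1)$. The KKT conditions give
$$v^\top x=\max_{j\in N}|v^\top W_j|=n\lambda.\tag{E.1}$$
As the entries of $W$ are bounded, $\|v\|_1\ge cn\lambda$. Define
$$F_\nu(v)=\sum_i\max(a_\nu^-v_i,\,a_\nu^+v_i),\qquad F(v)=\max_\nu F_\nu(v).$$
This is the largest inner product with $v$ that the range of a signed column permits. We show that the columns in $N$ nearly attain it, while those in $U$ stay further away.

**Step 1: the inactive columns.** Let $I=\{i:|x_i|>\delta\}$, where $\delta$ is a small constant chosen below. A row in $I$ has $|\zeta_i|\ge\delta T/(2L)$ or $|f_i|>1$. By Lemmas 1 and 4, $|I|\le ne^{-c_1T^2}$ for some $c_1>0$. Put $\Delta=e^{-c_1T^2/(2p)}$.

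Choose a type $\nu$ with $F_\nu(v_I)=F(v_I)$, and let $z\sim\nu^{\otimes n}$. By Assumption 3, each $z_i$ lies within $\Delta$ of a prescribed endpoint with probability at least $\exp(-C\Delta^{-p})$. Hence
$$v_I^\top z_I\ge F(v_I)-\Delta\|v\|_1$$
with probability at least $\exp(-Cne^{-c_1T^2/2})=e^{-o(\ell)}$.

On $I^c$, let $x'=x_{I^c}+\frac12\epsilon\rho\operatorname{sign}(v_{I^c})$. Then $\frac12\|x'\|_2^2\le(1-\epsilon/2)^2\ell$ and $\|x'\|_\infty\le2\delta$. Apply Lemma 2(a) on a fixed interval around zero, and then choose $\delta$ small. This gives $v_{I^c}^\top z_{I^c}\ge v_{I^c}^\top x'$ with probability at least $e^{-(1-\epsilon/2)\ell}$.

The two events are independent. Adding the two inequalities therefore defines a halfspace of measure above $\ell^2e^{-\ell}$. Lemma 2(b) holds for all halfspaces at once, so with (E.1) it yields
$$n\lambda\ge F(v_I)-\Delta\|v\|_1+v_{I^c}^\top x_{I^c}+\tfrac12\epsilon\rho\|v_{I^c}\|_1.\tag{E.2}$$

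Since $x$ is a convex combination of signed columns, (E.1) also gives $n\lambda\le F(v_I)+v_{I^c}^\top x_{I^c}$. Subtracting, and using $1/\rho\le CT$, we get $\|v_{I^c}\|_1\le CT\Delta\|v\|_1$. Insert this in (E.2) and use $F(v)\le F(v_I)+C\|v_{I^c}\|_1$. The result is
$$F(v)\le n\lambda+e^{-cT^2}\|v\|_1.\tag{E.3}$$

**Step 2: the true columns.** We claim that w.h.p., for all $r$ in the ball, all $m\in U$ and both signs,
$$\sum_i(\pm v_iZ_{im})_+\ge e^{-CT}\|v\|_1.\tag{E.4}$$

Write $\zeta=\zeta'+\sigma_0g$, where $\sigma_0>0$ is a small constant and $g$ is standard Gaussian and independent of $\zeta'$. Fix $r$ and $m$, and put $Y=\sigma_0g+r_mZ_m$. Let $\mathcal F$ be generated by $Y$, $\zeta'$ and the other columns of $Z$. Then $y_r$ and $v(r)$ are $\mathcal F$-measurable.

Given $\mathcal F$, the entries $Z_{im}$ are independent. Relative to the latent law, $Z_{im}$ has a density proportional to $\exp\{(Y_ir_mz-r_m^2z^2/2)/\sigma_0^2\}$. This density is at least $e^{-C(1+|Y_i|)}$.

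Let $J=\{i:|Y_i|\le KT\}$, with $K$ a large constant. For all $r$ and $m$, the set $J^c$ is contained in $\{i:\sigma_0|g_i|>KT/2\}$. By Markov's inequality, that set has at most $n\lambda^2$ elements w.h.p. Cauchy–Schwarz and Lemma 4 then give $\|v_{J^c}\|_1=o(n\lambda)$. So w.h.p., for all $r$ and $m$,
$$\|v_J\|_1\ge\tfrac12\|v\|_1\ge cn\lambda,\qquad\|v\|_2^2\le Cn\lambda T.\tag{E.5}$$

For fixed $r$ and $m$, the event (E.5) is $\mathcal F$-measurable. The sum $\sum_{i\in J}(\pm v_iZ_{im})_+$ has conditional mean at least $e^{-CT}\|v_J\|_1$. On (E.5), Hoeffding's inequality bounds the conditional probability that it falls below half of this value by
$$\exp\big(-ce^{-2CT}\|v_J\|_1^2/\|v\|_2^2\big)\le\exp(-n^{\delta_0/2}).$$

A union bound proves (E.4) on an $n^{-3}$-net of the ball, which has $e^{O(\log^2n)}$ points. Because projections are nonexpansive, $\|v(r)-v(r')\|_1\le Cn\sqrt{|U|}\,\|r-r'\|_2$. This is $o(1)$ within the mesh, whereas $e^{-CT}n\lambda\to\infty$. Thus (E.4) holds on the whole ball after enlarging $C$.

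**Step 3: comparison.** Let $z=\pm W_j$ with $j\in U$, and let $\nu$ be its type. Put $c_{im}=\pm v_iB_{mj}$, with the same sign. With $s$ ranging over the support of the latent law,
$$F_\nu(v)-v^\top z=\sum_i\sum_{m\in U}\Big(\max_s c_{im}s-c_{im}Z_{im}\Big)\ge\sum_i\sum_{m\in U}(-c_{im}Z_{im})_+ .$$
Some $m\in U$ has $|B_{mj}|\ge q^{-1/2}$. Therefore (E.3) and (E.4) give
$$|v^\top W_j|\le n\lambda+\big(e^{-cT^2}-q^{-1/2}e^{-CT}\big)\|v\|_1.$$
Since $T\to\infty$ and $\|v\|_1\ge cn\lambda$, the right side is at most $n\lambda(1-e^{-C'T})$ for a constant $C'$. ∎
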